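\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\title{Uniqueness of Marginal Contribution Feature Importance -- a Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scientist who ranks features in order to learn about a phenomenon needs a reason to prefer one importance score to another. Catav, Fu, Ernst, Sankararaman and Gilad-Bachrach gave such a reason by showing that three axioms single out one score, the \emph{Marginal Contribution Feature Importance} (MCI). Their proof rests on a lemma established by induction on the number of features, with a case analysis on a maximizing subset. We prove the same theorem with one chain of inequalities in place of that lemma. The proof uses no induction, case analysis or earlier result, and it also applies to infinite feature sets.
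\end{abstract}

\section{Introduction}

Feature importance scores are often justified by axioms: one lists the desired properties and shows that a single score has them all. The classical example is the Shapley value~\cite{shapley}. For the task of explaining a natural phenomenon, as opposed to a trained model, Catav and co-authors~\cite{catav20} proposed the axioms of marginal contribution, elimination and minimalism. Their main theorem says that these axioms characterize MCI, which credits each feature with the largest gain it adds to any set of features.

The result later appeared in a conference version~\cite{catav21}. Harel, Obolski and Gilad-Bachrach~\cite{harel} quote it in deriving an inconsistency between local and global scores, and Janssen, Guan and Robeva~\cite{janssen} adopt the elimination axiom for a different score. The only earlier proof we know is the inductive one in~\cite[Appendix~A]{catav20}, and our comparison is with that proof. (We have not examined the supplement of~\cite{catav21}.)

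This note makes two contributions:
\begin{enumerate}
\item We prove the full theorem directly. The point is that the gain a feature adds to a set becomes its ablation score once everything else is eliminated, and the axioms allow this elimination in a single step.
\item We observe that the same proof covers infinite feature sets, where removing one feature at a time is provably insufficient.
\end{enumerate}

\section{Definitions and Notations}

We work in the setting of~\cite{catav20}. An \emph{evaluation function} on a finite feature set $F$ is a map $\nu:2^F\to[0,\infty)$ that has $\nu(\emptyset)=0$ and is monotone, meaning $\nu(S)\le\nu(T)$ whenever $S\subseteq T$. The gain from adding $f\in F$ to $S\subseteq F$ is
\[
\Delta(f,S,\nu)=\nu(S\cup\{f\})-\nu(S).
\]
A \emph{score} $I$ assigns a map $I_\nu:F\to[0,\infty)$ to every evaluation function $\nu$ on every feature set $F$. Two scores matter here.

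The \emph{ablation} score of $f$ is $\nu(F)-\nu(F\setminus\{f\})$, the loss caused by withholding $f$ alone.

The \emph{MCI} score of $f$ is
\[
M_\nu(f)=\max_{S\subseteq F}\Delta(f,S,\nu),
\]
which is nonnegative because $\nu$ is monotone. In cooperative game theory this quantity is Milnor's upper bound on a reasonable payoff~\cite{milnor}; see also~\cite{gilles}.

\section{Characterizing Marginal Contribution Feature Importance}

We first state the axioms and the theorem, all of which are due to~\cite{catav20}, and then compare the two proofs.

\subsection{The Axioms}

\begin{definition}
For $A\subseteq F$, let $\nu|_A$ be the restriction of $\nu$ to the subsets of $A$. It is an evaluation function on the feature set $A$, said to arise by \emph{eliminating} $F\setminus A$.
\end{definition}

\begin{definition}
A score $I$ is \emph{valid} if it satisfies the following axioms, each required for all $F$, all evaluation functions $\nu$ on $F$, and all $f\in F$.
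\begin{enumerate}
\item \textbf{Marginal contribution}: $I_\nu(f)\ge\nu(F)-\nu(F\setminus\{f\})$.
\item \textbf{Elimination}: $I_\nu(f)\ge I_{\nu|_A}(f)$ whenever $f\in A\subseteq F$.
\item \textbf{Minimalism}: $I_\nu(f)\le J_\nu(f)$ for every score $J$ that satisfies axioms 1 and 2.
\end{enumerate}
\end{definition}

Exactly as in~\cite[Definition~2]{catav20}, axiom 2 permits the elimination of any set of features other than $f$.

\begin{theorem}[{\cite[Theorem~3]{catav20}}]\label{thm:main}
The MCI score $M$ is valid, and no other score is valid.
\end{theorem}

The complete proof is in Section~\ref{sec:proof}. Its idea is to fix $\nu$ and $f$ and to view $I_{\nu|_A}(f)$ as a function of the set $A\ni f$. The axioms then ask for the least nondecreasing function lying above $A\mapsto\nu(A)-\nu(A\setminus\{f\})$, and such a function is obtained by maximizing over subsets. This last device is standard, and game theorists know it as the monotonic cover. We contribute only its application here, and the proof verifies it from the definitions.

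\subsection{Comparison with the Inductive Proof}

Checking axioms 1 and 2 for $M$ and deducing uniqueness from minimalism are immediate, and we do both as in~\cite{catav20}. The substance of the theorem is that every score satisfying axioms 1 and 2 dominates $M$.

In~\cite[Lemma~1]{catav20} this is shown by induction on $|F|$. After the base case, one chooses a set $S^*$ that maximizes the gain and asks whether $S^*\cup\{f\}$ is all of $F$. If so, axiom 1 applies. If not, one eliminates a feature outside that set, checks that $S^*$ survives with the same gain, and invokes the induction hypothesis. We replace the whole argument by the chain~\eqref{eq:chain}, which treats every $S$ alike and invokes each of the two axioms once.

The direct argument neither counts features nor chooses a maximizer. Consequently Theorem~\ref{thm:main} holds for infinite feature sets too, with $\sup$ in place of $\max$ (Section~\ref{sec:infinite}).

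\section{Conclusion}

MCI is the least score that dominates ablation and does not decrease when features are added. To see this, it is enough to apply the ablation bound to each restriction of the evaluation function. This gives the characterization of Catav and co-authors in a few lines, for any number of features.

\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}

\section{Proofs}

\subsection{Existence and Uniqueness}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The score $M$ satisfies axiom 1 because $S=F\setminus\{f\}$ is one of the sets in the maximum. It satisfies axiom 2 because $M_{\nu|_A}(f)$ is the maximum of the same gains over only those $S$ contained in $A$.

Let $J$ satisfy axioms 1 and 2. For every $f\in F$ and $S\subseteq F$,
\begin{equation}\label{eq:chain}
J_\nu(f)\;\ge\;J_{\nu|_{S\cup\{f\}}}(f)\;\ge\;\nu(S\cup\{f\})-\nu(S\setminus\{f\})\;\ge\;\Delta(f,S,\nu),
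\end{equation}
by axiom 2, axiom 1 on the feature set $S\cup\{f\}$, and the monotonicity of $\nu$, in that order. Maximizing over $S$ gives $J_\nu(f)\ge M_\nu(f)$, so $M$ satisfies axiom 3.

Finally, axiom 3 makes each of two valid scores at most the other, so they are equal.
\end{proof}

\subsection{Infinite Feature Sets}\label{sec:infinite}

This subsection is not needed for Theorem~\ref{thm:main}. Allow feature sets to be infinite, and put $M_\nu(f)=\sup_{S\subseteq F}\Delta(f,S,\nu)$. All gains lie in $[0,\nu(F)]$, so $M$ is a score. The proof above, with suprema in place of maxima, shows that it is the only valid one.

For finite $F$, the case of axiom 2 that removes a single feature implies the general case by iteration. For infinite $F$ it does not even yield the lower bound. Consider the score
\[
K_\nu(f)=\sup\{\Delta(f,S,\nu): S\subseteq F,\ F\setminus S\text{ finite}\}.
\]
Taking $S=F\setminus\{f\}$ gives axiom 1. Axiom 2 holds whenever $F\setminus A$ is finite, since a cofinite subset of $A$ is then cofinite in $F$. Now let $F$ be infinite and let $\nu(S)=1$ for every nonempty $S$. Cofinite sets are nonempty, so $K_\nu(f)=0$, whereas $M_\nu(f)=\Delta(f,\emptyset,\nu)=1$. Thus the extension depends on eliminating many features at once, as~\eqref{eq:chain} does.

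\end{document}
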